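# CONCENTRATIONS THAT ALLOW FINE HISTOGRAMS FOR DATA WITH AN ADMIXTURE

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** We study the sieve maximum likelihood histogram for a mixture of $M$ unknown densities on $[0,1]$ that are bounded away from zero and infinity. The known concentrations are a sample from a nondegenerate law $\mu$ or, if $\mu$ has finite support, a nonrandom array with nearly the same frequencies. For $N$ observations and $K$ bins, $K\to\infty$, $K=o(N)$, the error of the integrated histogram contains a systematic term of order $(K/N)^2$. We prove that this term vanishes for all densities if and only if $\mu$ can be obtained from a point mass by $M-1$ mean preserving splittings of an atom. For such laws, pure samples excepted, the integrated histogram is efficient at the partition points, for all densities of the class and all choices of the maximizer, exactly when $K=o(N/\ln N)$. For every other law the condition is $K=o(N^{3/4})$.

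2020 *Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 62R01.

*Key words and phrases.* Mixture with varying concentrations, sieve maximum likelihood, histogram, second order bias, efficiency.

## 1. Introduction and survey of the literature

Suppose that a trait $\xi$ is measured for $N$ members of families affected by a mutation. The pedigree gives the probability that person $j$ is a carrier, and this probability may equal $0$, $1/2$, or $1$. The density of $\xi_j$ is then a mixture, with known concentrations, of the densities for carriers and noncarriers. Lodatko and Maĭboroda [7] estimate such densities by maximizing the likelihood over step functions with $K$ steps, and call the result a histogram.

The histogram of a pure sample cannot be spoiled by taking too many bins, in the following sense: at the partition points, its integral is the empirical distribution function. With an admixture the estimator is nonlinear, and the small biases of the bins add up under integration.

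For which concentrations does the estimator still behave like a true histogram?

We answer this question for any number $M$ of unknown components, under conditions (A)–(D) below. These require densities bounded above and below, $K\to\infty$, $K=o(N)$, and concentrations that follow a fixed nondegenerate law $\mu$. If $\mu$ is produced from a point mass by $M-1$ mean preserving splittings, then the systematic error is exponentially small in $N/K$. For every other $\mu$, discrete or not, it is of exact order $(K/N)^2$ even for some linear densities. In the example above, if all three values occur with positive frequencies, the first case holds exactly when $0$ and $1$ are equally frequent. The main step is an identity that represents a divergence of the bias coefficient as minus a sum of squares.

Section 2 contains the definitions, Section 3 the results, and Section 4 the proofs.

Consistency of the histogram and a bound for its rate are proved in [7] for $M=2$. Ma and Wang [8] show that the classical nonparametric likelihood estimators of the distribution functions are inefficient or inconsistent, and construct efficient estimators of another kind. A smoothed likelihood is studied in [15]. For a different mixture model, histogram likelihood estimators are shown in [5] to be efficient if the partition is refined slowly enough.

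Several ingredients of our argument are known. The first order bias of a likelihood estimator vanishes in mixture coordinates [1]. The exponent $3/4$ is the usual consequence of a second order bias in stratified models [12]. The quantity $\Lambda$ in Lemma 4.1 is, up to a factor, the Bartlett coefficient of empirical likelihood [3]; see also [9]. The explicit solution in Lemma 4.2 is a rational likelihood estimator of the type studied in [6, 4]. For linear models on a finite set, rationality is related to series-parallel networks through [14, 2]. Our contribution is the converse: the vanishing of a single bias coefficient forces this structure, with no assumption that the support is finite. Identity (3) resembles the formula of Simons [13] for submanifolds.

## 2. The setting of the problem

Let $W$ be the simplex of probability vectors in $\mathbb R^M$, $M\ge2$. Given the concentrations $w_1,\dots,w_N\in W$, the observations $\xi_j\in[0,1]$ are independent with densities $w_j\cdot h(x)$. Here $h=(h_1,\dots,h_M)$ is a vector of unknown densities. Put $H(t)=\int_0^th(x)\,dx$.

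Let $t_k=k/K$, and let $A_1,\dots,A_K$ be the bins between these points. The estimator $\hat h$ equals $\hat g_k$ on $A_k$, where $(\hat g_1,\dots,\hat g_K)$ is any measurable maximizer of

$$\sum_{j,k}\mathbb 1\{\xi_j\in A_k\}\ln(w_j\cdot g_k)\quad\text{subject to}\quad g_k\in[u_N,U_N]^M,\quad \frac1K\sum_kg_k=\mathbf 1. \tag{1}$$

Here $\mathbf 1=(1,\dots,1)$. For $M=2$ this is estimator (2) of [7]. Put $\hat H(t)=\int_0^t\hat h(x)\,dx$. Let $\bar h$ be the step function equal on $A_k$ to the average $\bar h_k$ of $h$ over $A_k$.

We fix a probability measure $\mu$ on $W$, called the *design*, and denote its mean by $\bar w$. The following conditions are assumed throughout.

(A) There are $0<u<U<\infty$ such that $u\le h_i(x)\le U$ for all $i$ and $x$.

(B) The support of $\mu$ spans $\mathbb R^M$.

(C) Either the $w_j$ are independent with law $\mu$, or $\mu$ has finite support, the $w_j$ are nonrandom points of this support, and every atom $w$ occurs $N\mu\{w\}+O(\sqrt N)$ times.

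(D) $K=K_N\to\infty$, $n:=N/K\to\infty$, $0\le u_N\to0$, and $U_N\to\infty$. The values $u_N=0$ and $U_N=\infty$ are allowed.

A *splitting* of a measure removes a mass $q>0$ from an atom $w_0$, either all of its mass or a part. It then places masses $q_+,q_->0$ at distinct points $w_+,w_-\in W$, where

$$q_++q_-=q,\qquad q_+w_++q_-w_-=qw_0 .$$

A splitting raises the dimension of the span of the support by at most one. Thus at least $M-1$ splittings are needed to reach $\mu$ from a point mass.

**Definition.** We call $\mu$ a *tree design* if it can be obtained from a point mass by exactly $M-1$ splittings. We call $\mu$ *pure* if it is concentrated at the vertices of $W$.

A tree design has at most $2M-1$ atoms. For $M=2$, the tree designs are those having exactly two support points other than the mean. For $M=3$, one example is a measure on the vertices of a convex quadrilateral whose mean is the intersection of the diagonals.

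We write $\pi(f)=\int f\,d\pi$. For $y\in(0,\infty)^M$ put

$$\pi_y(dw)=(w\cdot y)\,\mu(dw),\qquad X_y(w)=\frac{w}{w\cdot y},\qquad V(y)=\bigl(\pi_y(X_yX_y^{T})\bigr)^{-1}.$$

Note that $\pi_y(X_y)=\bar w$ and $V(y)\bar w=y$. Further, let

$$\mathcal V(t)=\int_0^tV(h(x))\,dx,\qquad \phi(w,x)=V(h(x))X_{h(x)}(w),$$

$$\psi_t(w,x)=\phi(w,x)\mathbb 1\{x\le t\}-\mathcal V(t)\mathcal V(1)^{-1}\phi(w,x).$$

The scores of the model are the functions $\eta(x)\cdot X_{h(x)}(w)$ with $\int_0^1\eta=0$. Each coordinate of $\psi_t$ is of this form, and the covariance of $\psi_t$ with such a score equals $\int_0^t\eta$. Hence $\psi_t$ is the efficient influence function for $H(t)$. Put

$$r_N(t)=\hat H(t)-H(t)-\frac1N\sum_{j=1}^N\psi_t(w_j,\xi_j).$$

We say that $\hat H$ is *efficient* if $\max_k|r_N(t_k)|=o_{\mathsf P}(N^{-1/2})$.

## 3. Main results

Fix $y\in(0,\infty)^M$. Denote the inner product and the norm of $L_2(\pi_y)$ by $\langle\cdot,\cdot\rangle$ and $|\cdot|$. Let $\mathcal L$ be the span of the coordinates of $X_y$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$. For $f,f'\in\mathcal L$ put $R(f,f')=\Pi^\perp(ff')$.

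Choose an orthonormal basis $S_1,\dots,S_M$ of $\mathcal L$ and put $R_{ab}=R(S_a,S_b)$. Define $\kappa(y)\in\mathbb R^M$ by

$$v\cdot\kappa(y)=\sum_{b,c}\pi_y\bigl(R(v\cdot X_y,S_b)\,R_{bc}\,S_c\bigr),\qquad v\in\mathbb R^M. \tag{2}$$

This vector does not depend on the basis and is smooth in $y$. We shall see that it determines the bias in a bin where $h=y$. Finally, put

$$D_b=\sum_c\Pi^\perp(S_cR_{bc}),\qquad Q_i=\bigl(\langle R_{ab},f_i\rangle\bigr)_{a,b=1}^M,$$

where $(f_i)$ is an orthonormal basis of the span of the functions $R_{ab}$.

**Theorem 3.1.** *Let condition* (B) *hold. Then, for every $y\in(0,\infty)^M$,*

$$\operatorname{tr}\bigl(V(y)\nabla\kappa(y)\bigr)=-4\sum_b|D_b|^2-\sum_{i,l}\|Q_iQ_l-Q_lQ_i\|_F^2, \tag{3}$$

*where $\|\cdot\|_F$ is the Frobenius norm. The following statements are equivalent:*

(1) *$\mu$ is a tree design;*

(2) *$\kappa(y)=0$ for all $y$;*

(3) *$\operatorname{tr}(V(\mathbf 1)\nabla\kappa(\mathbf 1))=0$.*

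To describe the systematic error, let

$$\bar\kappa=\mathcal V(1)^{-1}\int_0^1V(h(x))\kappa(h(x))\,dx,\qquad B(t)=-\int_0^tV(h(x))\bigl(\kappa(h(x))-\bar\kappa\bigr)\,dx .$$

**Theorem 3.2.** *Let conditions* (A)–(D) *hold. Then $\int_0^1|\hat h-\bar h|^2dx=O_{\mathsf P}(K/N)$ and*

$$\max_k\bigl|r_N(t_k)-(K/N)^2B(t_k)\bigr|=o_{\mathsf P}\bigl(N^{-1/2}+(K/N)^2\bigr).$$

*Moreover,*

(1) *if $\mu$ is a tree design, then $B\equiv0$ and, for some $c=c(\mu,u,U)>0$,*
$$\max_k|r_N(t_k)|=o_{\mathsf P}(N^{-1/2})+O_{\mathsf P}(e^{-cN/K});$$

(2) *if $\mu$ is not a tree design, then $B\not\equiv0$ for some positive linear densities $h_1,\dots,h_M$.*

The exponential term cannot be dropped. Put $\Delta_N=\max_k|\hat H(t_k)-H(t_k)|$.

**Theorem 3.3.** *Let conditions* (B)–(D) *hold. Assume that*

(1) *$\mu$ has finite support and is not pure,*

(2) *$N/K\le C_0\ln N$ for some $C_0\ge1$,*

(3) *the maximizer of least Euclidean norm is chosen in* (1).

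*Then, for every $\gamma\in(0,1/2]$, there are Lipschitz densities satisfying* (A) *such that $\mathsf P\{\Delta_N>N^{-\gamma}\}\to1$.*

Call a sequence $K_N$ *admissible* if $\hat H$ is efficient for all densities satisfying (A), with arbitrary $u$ and $U$, and for every choice of the maximizer.

**Theorem 3.4.** *Let conditions* (B)–(D) *hold.*

(1) *If $\mu$ is a tree design and is not pure, then $K_N$ is admissible if and only if $K_N=o(N/\ln N)$.*

(2) *If $\mu$ is not a tree design, then $K_N$ is admissible if and only if $K_N=o(N^{3/4})$.*

If $\mu$ is pure, $u_N=0$, and $U_N=\infty$, then $\hat H(t_k)$ consists of values of empirical distribution functions, and every sequence is admissible.

## 4. Proofs of theorems

We start with a Poisson model for one bin. Fix $y\in[u,U]^M$ and omit it from the notation $\pi$, $X$, $V$, $\kappa$. Let $nP$ be a Poisson point process on $W$ with intensity $n\pi$, and put $Z=P-\pi$. For bounded functions and $r\ge2$, the joint cumulants are

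$$\operatorname{cum}\bigl(Z(f_1),\dots,Z(f_r)\bigr)=n^{1-r}\pi(f_1\cdots f_r). \tag{4}$$

Positive constants $c$ and $C$ may change from line to line, but do not depend on $y$ or $N$.

For a signed measure $Y$ let $L_Y(g)=\int\ln(w\cdot g)\,Y(dw)$. Let $\|Y\|$ be the $C^7$ norm of $L_Y$ on the box $\mathcal B=[u/2,2U]^M$. Then $|Z(X)|+|Z(1)|\le C\|Z\|$, since $Z(X)=\nabla L_Z(y)$ and $Z(1)=y\cdot Z(X)$.

As in Lemma 4.1 of [7], the Newton–Leibniz formula gives

$$\sup_{\mathcal B}|F|\le C\sum_{\sigma\in\{0,1\}^M}\int_{\mathcal B}|\partial^\sigma F|$$

for smooth $F$. Every derivative of $L_Z$ at a point is of the form $Z(f)$ with bounded $f$. Hence (4) yields

$$\mathsf E\|Z\|^r\le C_rn^{-r/2},\qquad r\ge1,\ n\ge1. \tag{5}$$

For $\lambda\in(0,\infty)^M$, let $g(\lambda)$ be any maximizer of $L_P(g)-\lambda\cdot g$ on $[u_N,U_N]^M$. If $g^i(\lambda)>u_N$, then $\lambda^i\le P(w^i/(w\cdot g))\le P(1)/g^i$. Therefore

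$$g^i(\lambda)\le\max\bigl(u_N,\,P(1)/\lambda^i\bigr). \tag{6}$$

**Lemma 4.1.** *There are $\varepsilon>0$ and a random vector $\zeta=\zeta(y,P)$ with $|\zeta|\le C\min(\|Z\|,\|Z\|^2)$ such that, for large $N$ and all $|\ell|\le\varepsilon$,*

$$\bigl|g(\bar w+\ell)-y-VZ(X)+V\ell-\zeta\bigr|\le C\bigl(|\ell|^2+|\ell|\,\|Z\|+\|Z\|\mathbb 1\{\|Z\|>\varepsilon\}\bigr). \tag{7}$$

*Moreover, $\mathsf E\zeta=-n^{-2}V\kappa+O(n^{-5/2})$ uniformly in $y$.*

*Proof.* Let $|\lambda-\bar w|\le\varepsilon$ and $|t|\,\|Z\|\le\varepsilon$, where $\varepsilon$ is small. By (B), the function $L_\pi(g)+tL_Z(g)-\lambda\cdot g$ is uniformly strongly concave on $\mathcal B$. Its gradient at $y$ is $O(\varepsilon)$. Thus it has a unique maximizer $G(t,\lambda)$ in $\mathcal B$, and this is an interior point. Denote the maximal value by $\Phi(t,\lambda)$. Then $\nabla_\lambda\Phi=-G$.

The implicit function theorem, applied with the variable $t\|Z\|$, gives $|\partial_t^r\partial_\lambda^sG|\le C\|Z\|^r$ for $r+s\le5$. At $(0,\bar w)$ we have

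$$G=y,\qquad \partial_tG=VZ(X),\qquad \partial_\lambda G=-V.$$

Put $\zeta=G(1,\bar w)-y-VZ(X)$ if $\|Z\|\le\varepsilon$, and $\zeta=0$ otherwise. If $\|Z\|\le\varepsilon$, then $g(\lambda)=G(1,\lambda)$, because $L_P$ is concave on the whole orthant. In this case (7) and the bound for $\zeta$ follow from Taylor's formula. If $\|Z\|>\varepsilon$, then (6) shows that every term on the left of (7) is at most $C\|Z\|$.

Let $T_r(\lambda)=\partial_t^r\Phi(0,\lambda)/r!$. In both cases

$$\zeta=-\nabla_\lambda(T_2+T_3+T_4)(\bar w)+O(\|Z\|^5). \tag{8}$$

We compute $T_r(\lambda)$, summing over repeated indices. Let $g_0=G(0,\lambda)$. Choose vectors $v_b$, smoothly in $\lambda$, so that the functions $S_b=v_b\cdot w/(w\cdot g_0)$ are orthonormal in $L_2(\pi)$. The measure $\pi$ stays fixed. Put

$$m_{bc\dots}=\pi(S_bS_c\cdots),\qquad z_{bc\dots}=Z(S_bS_c\cdots),\qquad R_{bc}=S_bS_c-m_{bcd}S_d .$$

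For $\lambda=\bar w$ this agrees with the notation of Section 3.

Write $g=g_0+s_bv_b$. Since $\lambda\cdot v_b=\pi(S_b)$, the maximized function equals, up to terms affine in $t$ and free of $s$,

$$tz_bs_b-\tfrac12s_bs_b-\tfrac t2z_{bc}s_bs_c+\tfrac13(m_{bcd}+tz_{bcd})s_bs_cs_d-\tfrac14m_{bcde}s_bs_cs_ds_e+O(|t||s|^4+|s|^5).$$

Its maximizer is $s_b=tz_b-t^2z_cZ(R_{bc})+O(t^3)$. Substituting, we get

$$T_2=\tfrac12z_bz_b,\qquad T_3=\tfrac13m_{bcd}z_bz_cz_d-\tfrac12z_{bc}z_bz_c,$$

$$T_4=\tfrac12z_cz_dZ(R_{bc})Z(R_{bd})+\tfrac13z_{bcd}z_bz_cz_d-\tfrac14m_{bcde}z_bz_cz_dz_e .$$

Let $\alpha=m_{bbcc}$ and $\beta=m_{bcd}m_{bcd}$. The variables $Z(R_{bc})$ and $z_d$ are uncorrelated, and $\pi(R_{bc}R_{bc})=\alpha-\beta$. By (4),

$$\mathsf ET_2=\frac M{2n},\qquad \mathsf ET_3=\frac1{n^2}\Bigl(\frac\beta3-\frac\alpha2\Bigr),\qquad \mathsf ET_4=\frac1{n^2}\Bigl(\frac{\alpha-\beta}2+\alpha-\frac{3\alpha}4\Bigr)+\frac{\omega(\lambda)}{n^3}.$$

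Here $\omega$ is a fixed polynomial in the moments $m$, so its gradient is bounded. Thus

$$\mathsf E(T_2+T_3+T_4)=\frac M{2n}+\frac{\Lambda}{n^2}+\frac{\omega}{n^3},\qquad \Lambda=\frac\alpha4-\frac\beta6 .$$

The quantity $\Lambda$ depends on $g_0$ but not on the orthonormal basis. Move $g_0$ from $y$ to $y+\tau v_a$. Then $S_b$ becomes $S_b/(1+\tau S_a)$, and the Gram matrix becomes $\delta_{bc}-2\tau m_{abc}+O(\tau^2)$. Multiplying by its inverse square root, we obtain orthonormal bases with derivative $\dot S_b=-R_{ab}$ at $\tau=0$. Hence

$$\dot\Lambda=\pi(\dot S_bS_bS_cS_c)-m_{bcd}\,\pi(\dot S_bS_cS_d)=-\pi(R_{ab}R_{bc}S_c)=-v_a\cdot\kappa .$$

Since $\partial_\lambda g_0=-V$, we get $\nabla_\lambda\Lambda=V\kappa$ at $\bar w$. It remains to take expectations in (8) and use (5). $\square$

**Lemma 4.2.** *If $\mu$ is a tree design, then $|\mathsf E\zeta|+\mathsf E\|Z\|\mathbb 1\{\|Z\|>\varepsilon\}\le Ce^{-cn}$ uniformly in $y$.*

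*Proof.* The counts $\nu_w=nP\{w\}$ at the atoms are independent Poisson variables with means $n\mu\{w\}\,w\cdot y$. By induction on the number of splittings we construct a random linear functional $g^*$ on the span of the support with the following properties:

- $\mathsf E\,w\cdot g^*=w\cdot y$ and $w\cdot g^*\ge0$ at every atom, and $\bar w\cdot g^*=P(1)$;
- if all counts are positive, then $w\cdot g^*>0$ at every atom and $\sum_w\nu_w\,w/(w\cdot g^*)=n\bar w$.

For a point mass, put $\bar w\cdot g^*=P(1)$.

Now let the last splitting move the mass $q$ from $w_0$ to $w_\pm$. Every splitting in a tree design raises the dimension, so the points $w_\pm$ lie outside the previous span. Add their counts $\nu_\pm$ to the count at $w_0$. The merged counts follow the Poisson model of the previous design, and they define $g^*$ on the previous span. Extend it by

$$q_\pm\,w_\pm\cdot g^*=\theta_\pm\,q\,w_0\cdot g^*,\qquad \theta_\pm=\frac{\nu_\pm}{\nu_++\nu_-}.$$

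If $\nu_++\nu_-=0$, we use $\theta_\pm^0=q_\pm w_\pm\cdot y/(q\,w_0\cdot y)$ in place of $\theta_\pm$. The extension is well defined because $\theta_++\theta_-=1$.

Given the merged counts and $\nu_++\nu_-$, the mean of $\theta_\pm$ is $\theta^0_\pm$. This proves the first property. The second follows from

$$\sum_\pm\frac{\nu_\pm w_\pm}{w_\pm\cdot g^*}=\frac{(\nu_++\nu_-)\,w_0}{w_0\cdot g^*}.$$

Suppose that all counts are positive and $\|Z\|\le\varepsilon$. Then $g^*$ and $G(1,\bar w)$ are critical points of the same strictly concave function on $\{g: w\cdot g>0\text{ at all atoms}\}$. Hence $\zeta=g^*-y-VZ(X)$ on this event. The right hand side has mean zero. It has a bounded second moment, since the first property gives $|g^*|\le CP(1)$.

The complementary event has probability at most $Ce^{-cn}$, by Poisson tail bounds and the inequality $\|Z\|\le Cn^{-1}\sum_w|\nu_w-\mathsf E\nu_w|$. The Cauchy–Schwarz inequality gives both assertions. $\square$

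In the next lemma there is no summation over repeated indices, and equalities of functions hold almost everywhere.

**Lemma 4.3.** *Let $\mu$ be any probability measure on $W$, and let $\mathcal L\subset L_2(\mu)$ be the space of linear functions. Assume that $\mathcal L$ has an orthonormal basis $S_1,\dots,S_d$ such that, with $R_a=\Pi^\perp(S_a^2)$,*

$$S_aS_b\in\mathcal L\quad(a\ne b),\qquad S_aR_a\in\mathcal L. \tag{9}$$

*Then $\mu$ can be obtained from a point mass by $d-1$ splittings.*

*Proof.* Note that $1\in\mathcal L$. If $d=1$, then $\mu$ is a point mass. Let $d\ge2$ and put $m_{abc}=\mu(S_aS_bS_c)$.

By (9), $R(f,S_b)=\langle f,S_b\rangle R_b$ for $f\in\mathcal L$, and $\Pi(S_bR_a)=\langle R_a,R_b\rangle S_b$. In particular,

$$S_aR_a=|R_a|^2S_a. \tag{10}$$

For distinct $a,b,c$, the function $\Pi^\perp(S_aS_bS_c)$ equals both $m_{abc}R_a$ and $m_{abc}R_b$. Therefore

$$S_aS_b=m_{aab}S_a+m_{abb}S_b\qquad\text{if }R_a\ne R_b. \tag{11}$$

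For $a\neq b$, the function $\Pi^\perp(S_a^2S_b)$ equals both $m_{aab}R_a$ and $\Pi^\perp(S_bR_a)+m_{aab}R_b$. Hence $S_bR_a=\langle R_a,R_b\rangle S_b+m_{aab}(R_a-R_b)$. Subtracting (10) with index $b$, we obtain

$$(S_b-m_{aab})(R_a-R_b)=\langle R_a-R_b,R_b\rangle S_b. \tag{12}$$

Let $\rho$ be one of the functions $R_a$ of largest norm. Put

$$J=\{a:R_a=\rho\},\qquad \mathcal E=\operatorname{span}(S_a:a\in J),\qquad F=\bigcup_{a\in J}\{S_a\ne0\}.$$

We claim that $S_b$ is constant on $F$ for $b\notin J$. Take $a\in J$ and put $Y=\rho-R_b\ne0$. Then $2\langle Y,\rho\rangle=|Y|^2+|\rho|^2-|R_b|^2>0$. Relation (12) with $a$ and $b$ interchanged, and relation (11), read

$$(S_a-m_{abb})Y=\langle Y,\rho\rangle S_a,\qquad (S_a-m_{abb})S_b=m_{aab}S_a .$$

Suppose that $m_{abb}\ne0$. The first equality shows that $S_a\ne m_{abb}$ almost everywhere. The two together then give $S_b=m_{aab}Y/\langle Y,\rho\rangle\in\mathcal L^\perp$, which is impossible. Thus $m_{abb}=0$, and $S_b=m_{aab}$ wherever $S_a\neq0$. By (12), the number $m_{aab}$ is the same for all $a\in J$. The claim follows.

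By (10), $\rho$ is also constant on $F$. Hence the restrictions to $F$ of linear functions form the space $\mathcal E+\mathbb R\mathbb 1_F$. This space is closed under multiplication, because $S_aS_{a'}\in\mathcal L+\mathbb R\rho$ for $a,a'\in J$. It therefore contains all polynomials and, being finite dimensional, equals $L_2(\mu|_F)$. So $F$ consists of finitely many atoms.

If $\rho=0$, then $\mathcal E=\mathcal L=L_2(\mu)$. If $\rho\ne0$, then $0=R(1,S_a)=\langle1,S_a\rangle\rho$ for $a\in J$, and $\mathcal E$ is the space of all functions of mean zero supported on $F$. In either case $\mathcal E$ contains a unit function of mean zero supported on two atoms $w_+$ and $w_-$. An orthogonal change of basis within $\mathcal E$ preserves (9), so we may assume that this function is $S_d$.

Let $\mu'$ be obtained by moving the masses of $w_\pm$ to their barycenter $w_0$. Then $\mu$ is obtained from $\mu'$ by one splitting, and $S_d=0$ almost everywhere for $\mu'$. The functions $S_1,\dots,S_{d-1}$ are orthogonal to $S_d$, so each of them takes the same value at $w_+$, $w_-$, and $w_0$. Their joint law is thus the same under $\mu$ and $\mu'$, and every polynomial in them is orthogonal to $S_d$ in $L_2(\mu)$. Consequently they form a basis satisfying (9) for $\mu'$. Induction on $d$ completes the proof. $\square$

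*Proof of Theorem 3.1.* We again sum over repeated indices. Write $S_a=v_a\cdot X_y$, so that $V=v_av_a^T$. Put $\pi=\pi_y$, $m_{abc}=\pi(S_aS_bS_c)$, and $D_{abc}=\Pi^\perp(S_aR_{bc})$. Then $D_b=D_{ccb}$.

For small $t\in\mathbb R^M$ let

$$y(t)=y+t_ev_e,\qquad \pi^t=\pi_{y(t)}=(1+t_eS_e)\pi,\qquad S_a^t=v_a\cdot X_{y(t)}=\frac{S_a}{1+t_eS_e}.$$

The signed measures $S_a^t\pi^t=S_a\pi$ do not depend on $t$. Hence neither does the set $\mathcal L^\perp$. Let $(\Gamma^{bc})$ be the inverse of the Gram matrix of the $S^t_b$ in $L_2(\pi^t)$. With $\partial_e=\partial/\partial t_e$ at $t=0$, we have $\partial_e\Gamma^{bc}=m_{ebc}$.

The residual $R^t_{ab}\in\mathcal L^\perp$ of the product $S^t_aS^t_b$ satisfies $\pi^t(R^t_{ab}f)=\pi^t(S^t_aS^t_bf)$ for all $f\in\mathcal L^\perp$. Differentiation gives

$$\langle\partial_eR_{ab},f\rangle+\langle S_eR_{ab},f\rangle=-\langle S_eS_aS_b,f\rangle .$$

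Since $S_aS_b=R_{ab}+m_{abd}S_d$, this means that

$$\partial_eR_{ab}=-2D_{eab}-m_{abd}R_{de}.$$

By (2), $v_a\cdot\kappa(y(t))=\Gamma^{bb'}\Gamma^{cc'}\pi(R^t_{ab}R^t_{b'c'}S_c)$. We apply $\partial_a$ and sum over $a$. The four factors that depend on $t$ give

$$\begin{aligned}\operatorname{tr}(V\nabla\kappa)={}&m_{abd}\langle R_{ab},D_d\rangle+m_{acd}\langle D_{cab},R_{bd}\rangle\\&-\langle2D_b+m_{abd}R_{ad},\,D_b\rangle-\langle D_{cab},\,2D_{abc}+m_{bcd}R_{ad}\rangle .\end{aligned}$$

The terms containing $m$ cancel in pairs. Thus

$$\operatorname{tr}(V\nabla\kappa)=-2\langle D_b,D_b\rangle-2\langle D_{cab},D_{abc}\rangle .$$

Since $\Pi(S_cR_{ab})=\langle R_{ab},R_{cd}\rangle S_d$, we have

$$\begin{aligned}\langle D_{cab},D_{abc}\rangle&=\pi(S_aS_cR_{ab}R_{bc})-\langle R_{ab},R_{cd}\rangle\langle R_{bc},R_{ad}\rangle,\\ \langle D_b,D_b\rangle&=\pi(S_aS_cR_{ab}R_{bc})-\langle R_{ab},R_{ad}\rangle\langle R_{bc},R_{cd}\rangle .\end{aligned}$$

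The first line exceeds the second by

$$\sum_{i,l}\operatorname{tr}\bigl(Q_i^2Q_l^2-Q_iQ_lQ_iQ_l\bigr)=\frac12\sum_{i,l}\|Q_iQ_l-Q_lQ_i\|_F^2 .$$

This proves identity (3).

If $\mu$ is a tree design, then comparison of Lemmas 4.1 and 4.2 as $n\to\infty$ gives $\kappa(y)=0$ on $[u,U]^M$. Since $u$ and $U$ are arbitrary, the first statement implies the second. The second clearly implies the third.

Assume the third statement. At $y=\mathbf 1$ we have $\pi=\mu$, and $\mathcal L$ consists of linear functions. By identity (3), the symmetric matrices $Q_i$ commute. Choose the basis $S_a$ so that they are all diagonal. Then $R_{ab}=0$ for $a\ne b$. Identity (3) in this basis gives $D_b=0$ for every $b$, which is now the second condition in (9). By Lemma 4.3, $\mu$ is a tree design. $\square$

Let $\mathsf P^*$ denote the law under which the points $(w_j,\xi_j)$ form a Poisson process with intensity $N(w\cdot h(x))\,\mu(dw)\,dx$. We call the bins with $k\le K/2$, and those with $k>K/2$, the two *halves*. The following comparison is a standard device.

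**Lemma 4.4.** *If an event $\mathcal A$ depends only on the unordered points in one half, then $\mathsf P(\mathcal A)\le C\,\mathsf P^*(\mathcal A)$ for large $N$.*

*Proof.* For random concentrations, $\mathsf P$ is $\mathsf P^*$ conditioned on the total number of points being $N$. This condition has probability at least $cN^{-1/2}$. Given the points in one half, its probability is at most $CN^{-1/2}$, since the count in the other half is Poisson with mean at least $uN/3$. Bayes' formula gives the result.

For nonrandom concentrations we condition on the total count at each atom. By (C) and Stirling's formula, the same two bounds hold for each of these independent counts. $\square$

*Proof of Theorem 3.2.* Put $P_k=n^{-1}\sum_j\mathbb 1\{\xi_j\in A_k\}\delta_{w_j}$. Under $\mathsf P^*$ these measures are independent, and $P_k$ follows the one bin model with $y=\bar h_k$. We attach the index $k$ to the objects of that model.

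Write $[a_k]_r=K^{-1}\sum_{k\le r}a_k$. Let $\tau_N=e^{-cn}$ for a tree design and $\tau_N=n^{-5/2}$ otherwise. Put

$$\mathbb L(t)=\frac1N\sum_j\phi(w_j,\xi_j)\mathbb 1\{\xi_j\le t\}-H(t).$$

The following bounds hold uniformly in $r$:

$$\begin{gathered}\bigl[\|Z_k\|^2\bigr]_K=O_{\mathsf P}(n^{-1}),\qquad \bigl[\|Z_k\|\mathbb 1\{\|Z_k\|>\varepsilon\}\bigr]_K=O_{\mathsf P}(\tau_N),\\ [\zeta_k]_r=-n^{-2}[V_k\kappa_k]_r+O(\tau_N)+O_{\mathsf P}\bigl((nN)^{-1/2}\bigr),\\ [V_kZ_k(X_k)]_r=\mathbb L(t_r)+o_{\mathsf P}(N^{-1/2}),\qquad \mathbb L(t_r)=O_{\mathsf P}(N^{-1/2}).\end{gathered} \tag{13}$$

By Lemma 4.4, it suffices to check them under $\mathsf P^*$ for the partial sums within each half. The first line follows from (5) and Lemma 4.2. The second follows from Lemmas 4.1 and 4.2 and Kolmogorov's maximal inequality, since $\mathsf E^*|\zeta_k|^2\le Cn^{-2}$.

For the third line, let $\phi_N$ be defined like $\phi$ with $\bar h$ in place of $h$. By the Lebesgue differentiation theorem, $\phi_N\to\phi$ boundedly almost everywhere. The difference $[V_kZ_k(X_k)]_r-\mathbb L(t_r)$ is a sum of independent centered contributions of the bins. Their total variance is at most $CN^{-1}\iint|\phi_N-\phi|^2\,d\mu\,dx=o(N^{-1})$. Kolmogorov's inequality applies to this sum, and likewise to $\mathbb L(t_r)$.

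Problem (1) is concave, its equality constraints are affine, and for large $N$ the feasible point $g_k\equiv\mathbf 1$ is interior to the box. Hence there is a Lagrange multiplier $\hat\lambda$ such that every $\hat g_k$ maximizes $L_{P_k}(g)-\hat\lambda\cdot g$ on $[u_N,U_N]^M$; see [11, Theorems 28.1 and 28.2].

We show that $\hat\ell=\hat\lambda-\bar w\to0$ in probability. Fix a small $\delta\le\varepsilon$, suppose that $|\hat\ell|>\delta$, and put $e=\hat\ell/|\hat\ell|$. Adding the inequalities that express the optimality of $\hat g_k$ and of $g_k(\bar w+\delta e)$, we get $e\cdot(g_k(\bar w+\delta e)-\hat g_k)\ge0$. We average over $k$, and use (7) and $[\hat g_k]_K=[\bar h_k]_K=\mathbf 1$. This gives

$$0\le-c\delta+C\delta^2+C\bigl[\|Z_k\|\bigr]_K .$$

For small $\delta$, the probability of this inequality tends to zero.

Now sum (7) with $\ell=\hat\ell$ over $k\le r$. By dominated convergence, $[V_k]_r-\mathcal V(t_r)\to0$ uniformly in $r$. Thus (13) gives, uniformly in $r$,

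$$\hat H(t_r)-H(t_r)=\mathbb L(t_r)-n^{-2}[V_k\kappa_k]_r-\mathcal V(t_r)\hat\ell+o_{\mathsf P}\bigl(|\hat\ell|+N^{-1/2}\bigr)+O_{\mathsf P}(\tau_N). \tag{14}$$

The left hand side vanishes for $r=K$. Hence $\hat\ell=O_{\mathsf P}(N^{-1/2}+n^{-2})$. For a tree design $\kappa_k=0$, and $\hat\ell=O_{\mathsf P}(N^{-1/2}+\tau_N)$.

We solve the equation with $r=K$ for $\hat\ell$ and substitute into (14). Since $H(t)=\mathcal V(t)\bar w$, we have

$$\mathbb L(t)-\mathcal V(t)\mathcal V(1)^{-1}\mathbb L(1)=\frac1N\sum_j\psi_t(w_j,\xi_j).$$

Also $[V_k\kappa_k]_r-\int_0^{t_r}V(h)\kappa(h)\,dx\to0$ uniformly in $r$. This proves the expansion of $r_N$ and assertion (1). The bound for $\hat h-\bar h$ follows from (13), since (7) gives $|\hat g_k-\bar h_k|\le C(|\hat\ell|+\|Z_k\|)$.

Finally, $B\equiv0$ only if $\kappa(h(x))$ is almost everywhere constant. If $\mu$ is not a tree design, then $\nabla\kappa(\mathbf 1)\ne0$ by Theorem 3.1. Choose $v$ with $|v|<1$ along which the derivative of $\kappa$ at $\mathbf 1$ is nonzero. Then $h(x)=\mathbf 1+(2x-1)v$ proves assertion (2). $\square$

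*Proof of Theorem 3.3.* Renumber the components so that some atom $w_*$ has $w_*^1>0$ and $w_*^2>0$.

We use the two constants theorem [10, Section 4.3] in the following form. There is an absolute constant $\theta\in(0,1)$ such that every entire function $b$ satisfies

$$|b(0)|\le\Bigl(\max_{1\le s\le2}|b(s)|\Bigr)^{\theta}\Bigl(\max_{|s|\le3}|b(s)|\Bigr)^{1-\theta}. \tag{15}$$

Put $\delta=\theta\gamma/(54C_0)$ and $y_i(s)=\delta(e_i+s\mathbf 1)$ for $i=1,2$, where $e_i$ are the coordinate vectors. Let $h(x)=y_1(1+4x)$ on $[0,1/4]$ and $h(x)=y_2(5-4x)$ on $[3/4,1]$. Extend $h$ to a vector of positive Lipschitz densities.

Let $\nu_k$ be the vector of counts of the atoms in bin $k$. Let $p_y(\nu)$ be the probability of a count vector $\nu$ in the one bin Poisson model. For $y,y'\geq0$ we have $|p_y(\nu)-p_{y'}(\nu)|\le n|y-y'|_\infty$. The function $p_y(\nu)$ is entire in $y$, and

$$\sum_\nu|p_y(\nu)|\le e^{2n|y|_\infty},\qquad y\in\mathbb C^M.$$

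Divide the bins contained in $[0,1/4]$, and those contained in $[3/4,1]$, into blocks $J$ of consecutive bins with $K^{1-\gamma/2}\le|J|\le3K^{1-\gamma/2}$. With probability tending to one, the following three statements hold:

- $|\hat\lambda-\bar w|\le\varepsilon$;
- no bin contains more than $\ln^2N$ observations;
- for every block $J$ and every $\nu$ with total at most $\ln^2N$, the proportion of $k\in J$ with $\nu_k=\nu$ differs from $|J|^{-1}\sum_{k\in J}p_{\bar h_k}(\nu)$ by at most $K^{-\gamma/2}$.

The first was shown in the proof of Theorem 3.2. The other two follow under $\mathsf P^*$ from the Poisson tail bound and Hoeffding's inequality; each exceptional event in the third has probability at most $2\exp(-2K^{1/4})$. Lemma 4.4 transfers them to $\mathsf P$. We show that, for large $N$, these statements contradict $\Delta_N\le N^{-\gamma}$.

The set of maximizers in (1) is compact and convex, so the maximizer of least norm is unique. It is therefore invariant under the interchange of two bins with equal counts. Thus $\hat g_k=f(\nu_k)$ for a function $f$ that depends on the sample. Put $f(\nu)=0$ if $\nu$ does not occur. By (6), $0\le f^l\le C\ln^2N$ for every coordinate $l$. Consider the entire functions

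$$b_i(s)=\sum_\nu f(\nu)\,p_{y_i(s)}(\nu)-y_i(s),\qquad i=1,2.$$

Given $i$ and $s\in[1,2]$, there is a block $J$ on which $|\bar h_k-y_i(s)|\le CK^{-\gamma/2}$. If $\Delta_N\le N^{-\gamma}$, then

$$\Bigl|\frac1{|J|}\sum_{k\in J}(\hat g_k-\bar h_k)\Bigr|\le\frac{2K\Delta_N}{|J|}\le2K^{-\gamma/2}.$$

Only $(\ln N)^C$ vectors $\nu$ are involved in $b_i$. Replacing their proportions in $J$ by $p_{y_i(s)}(\nu)$, we obtain

$$\max_{1\le s\le2}|b_i(s)|\le(\ln N)^CK^{-\gamma/2}\le N^{-\gamma/3}.$$

For complex $|s|\le3$ we have $|b_i(s)|\le CN^{8\delta C_0}\ln^2N$. Applying (15) to each coordinate gives

$$|b_i(0)|\le CN^{8\delta C_0-\theta\gamma/3}\ln^2N .$$

Let $\nu^*$ describe a bin that contains a single observation, with concentration $w_*$. For large $N$ we have $p_{y_i(0)}(\nu^*)\ge N^{-\delta C_0}$ for $i=1,2$. Given a coordinate $l$, choose $i\in\{1,2\}$ with $i\ne l$. Then $y_i^l(0)=0$, and $b_i^l(0)$ is a sum of nonnegative terms. Hence

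$$f^l(\nu^*)\le CN^{9\delta C_0-\theta\gamma/3}\ln^2N=CN^{-\theta\gamma/6}\ln^2N\qquad\text{for all }l. \tag{16}$$

On the other hand, $\nu^*$ does occur, because $p_{\bar h_k}(\nu^*)\ge N^{-3\delta C_0}>K^{-\gamma/2}$ in the blocks. By (16), $f^1(\nu^*)<U_N$. Optimality in the first coordinate therefore gives

$$\frac{w_*^1}{n\,w_*\cdot f(\nu^*)}\le\hat\lambda^1\le C .$$

Thus $w_*\cdot f(\nu^*)\ge c/\ln N$, which contradicts (16). $\square$

*Proof of Theorem 3.4.* In both cases sufficiency follows from Theorem 3.2.

Let $\mu$ be a tree design that is not pure, and suppose that $K_N$ is not $o(N/\ln N)$. Then Theorem 3.3 with $\gamma=1/4$ applies along a subsequence. This excludes efficiency, which by (13) would give $\Delta_N=O_{\mathsf P}(N^{-1/2})$.

Let $\mu$ not be a tree design, and suppose that $K_N$ is not $o(N^{3/4})$. Then $N^{-1/2}=O(n^{-2})$ along a subsequence. For the densities in assertion (2) of Theorem 3.2, along this subsequence,

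$$n^2\max_k|r_N(t_k)|\to\max_t|B(t)|>0$$

in probability. Hence $\hat H$ is not efficient. $\square$

## 5. Concluding remarks

Under conditions (A)–(D), the number of bins that the likelihood histogram can use without loss of efficiency is determined by the geometry of the concentrations. There is no intermediate case: if the term of order $(K/N)^2$ vanishes for all densities, then the design is a tree design and the systematic error is exponentially small. By Theorem 3.1, this is decided by a single number, $\operatorname{tr}(V(\mathbf 1)\nabla\kappa(\mathbf 1))$.

We have treated only the case where all components are unknown. The cases of a known or parametric admixture considered in [7] need a separate classification. Nonrandom arrays with infinitely many values are also not covered. For a tree design and fixed densities, it remains to find the exact constant in the threshold $N/\ln N$.
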